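# First-Order Optimal Change-Point Detection with One Kernel Evaluation per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The online scan $B$-statistic adds a row to each of several Gram matrices whenever an observation arrives. We ask how many of these kernel evaluations are needed, and show that one is enough when false alarms are required to be rare. For any kernel bounded by one and any two unknown distributions at maximum mean discrepancy $\Delta$, we give a procedure that makes one evaluation per observation, has false-alarm rate $1/\gamma$, and has expected delay at most $(2+o(1))\Delta^{-2}\log\gamma$. For small $\Delta$ the constant 2 is minimax optimal, even with unlimited computation. The best earlier guarantee known to us at constant cost is of order $\Delta^{-4}\log\gamma$. The key is a strengthening of Pinsker's inequality: there are always $r$ points such that the $r$ kernel values at these points carry Kullback–Leibler information at least $r\Delta^2/2$. We also show that, up to logarithmic factors, one evaluation suffices exactly when $\log\gamma$ exceeds $\Delta^{-2}$.

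**Keywords:** Change-point detection; Determinantal sampling; Kernel evaluations; Pinsker's inequality.

**Subject Classifications:** Primary 62L10; Secondary 62G10, 68Q17.

## 1. INTRODUCTION

Independent observations $x_1,x_2,\ldots$ follow a distribution $P$ up to an unknown time $\tau$ and a distribution $Q$ afterwards. Neither distribution is known, but a large pool of reference samples from $P$ is available. We wish to raise an alarm soon after $\tau$, with at most one false alarm in about $\gamma$ observations. Kernel methods measure the size of the change by the maximum mean discrepancy (MMD), denoted $\Delta$, and use the data only through values of a kernel $k$.

Li, Xie, Dai and Song (2019) introduced the scan $B$-statistic to make this task computationally affordable. It compares the latest $B_0$ observations with $N$ reference blocks. Its normalization is computed beforehand from the pool, and its recursive update takes on the order of $NB_0$ kernel evaluations per observation. In the worst case a change can be recognized within one window only if $B_0\gtrsim\Delta^{-2}\log\gamma$. The cost therefore grows as the change becomes smaller or false alarms become rarer. The kernel CUSUM of Flynn and Yoo (2019) has constant cost, but its delay guarantee is of order $\Delta^{-4}\log\gamma$. This suggests that cheap updates must be paid for with delay.

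In this paper we ask how much of each new row of the Gram matrix has to be computed. We show that a single entry per observation gives
$$
\text{expected delay}\ \le\ (2+o(1))\,\frac{\log\gamma}{\Delta^2},\qquad \gamma\to\infty .
$$
As $\Delta\to0$, this matches the worst-case delay of a procedure that knows $P$ and $Q$ and has no computational limit, including the constant.

The procedure ignores most observations. It learns $r$ landmark points and compares every $r$-th observation with all of them. Our main tool, Theorem 3.1, says that for a suitable $r$ the information in these $r$ values fully makes up for the observations skipped. Learning the landmarks adds a delay of about $\Delta^{-4}$, which does not depend on $\gamma$. It is negligible when $\log\gamma\gg\Delta^{-2}$, and a complementary lower bound shows that this condition is necessary up to logarithms.

### 1.1. Related Work

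Lorden (1971) showed that the optimal delay for known distributions is asymptotically $\log\gamma/\mathrm{KL}(Q\|P)$. Wei and Xie (2022) combine scan $B$-statistics over a range of block sizes, at a cost that grows with the window length. Kalinke and Gavioli-Akilagun (2025) obtain delays of optimal order from random Fourier features. They need a translation-invariant kernel and a number of features that grows as false alarms become rarer. For two-sample testing, Domingo-Enrich et al. (2023), Chatalic et al. (2025) and Choi et al. (2026) reach optimal separation rates in subquadratic time under conditions on the kernel or the distributions. We know of no earlier procedure with delay $O(\Delta^{-2}\log\gamma)$ at constant cost for all bounded kernels.

Testing through kernel values at a few locations is due to Chwialkowski et al. (2015). Jitkrittum et al. (2016) optimize the locations on held-out data, and Kübler et al. (2022) optimize the signal-to-noise ratio of a witness function. Our statistic is of this type. The new ingredient is a sharp guarantee on the information per location.

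The determinantal identity in Lemma A.1 is known; see Mutný et al. (2020) and Dereziński et al. (2020), and Belhadji et al. (2020) for continuous volume sampling. Learning an informative experiment and then repeating it goes back to Chernoff (1959). Our stopping rule is an e-detector in the sense of Shin et al. (2024). Cesa-Bianchi et al. (2015) studied budgets of kernel evaluations in supervised learning.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A finite block of points is identified with its empirical distribution. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 2. BACKGROUND

Let $k$ be a measurable positive semidefinite kernel on $\mathcal X$ with $k(x,x)\le1$. Assume that its reproducing kernel Hilbert space $\mathcal F$ is separable, and write $\phi(x)=k(x,\cdot)$. For a distribution $\nu$ put
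$$
\mu_\nu=\mathbb E_\nu[\phi],\qquad \Sigma_\nu=\mathbb E_\nu[\phi\otimes\phi].
$$
Then $\langle f,\mu_\nu\rangle=\mathbb E_\nu f$, $\langle f,\Sigma_\nu f\rangle=\mathbb E_\nu f^2$ and $\operatorname{tr}\Sigma_\nu\le1$. The MMD is $\Delta=\|\mu_Q-\mu_P\|$ (Gretton et al., 2012).

The *pool* consists of $R$ independent samples from $P$. Its Gram matrix is computed before monitoring begins and is not charged. After $x_t$ arrives, a *one-evaluation procedure* may evaluate $k$ at one pair of points taken from the pool and $x_1,\ldots,x_t$. The pair may be chosen adaptively and at random. The procedure has no other access to the data.

We require the alarm time $T$ to satisfy, for every $k$ and $P$ when there is no change,
$$
\mathbb P_\infty\{T\le t\}\le t/\gamma\qquad\text{for all }t. \tag{2.1}
$$
The average run length is then at least $\gamma/2$. As in Li et al. (2019), the expected detection delay (EDD) is $\mathbb E_0[T]$, computed for a change at $\tau=0$.

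Let $D_1(\epsilon,\gamma)$ be the infimum, over one-evaluation procedures satisfying (2.1), of the worst EDD over all $(\mathcal X,k,P,Q)$ with $\Delta\ge\epsilon$. Let $D_\infty(\epsilon,\gamma)$ be the same quantity with no limit on evaluations. Both also depend on $R$.

## 3. LANDMARK STATISTICS

### 3.1. A Pinsker Inequality per Kernel Evaluation

We start from an elementary inequality used by Delyon (2009):
$$
e^{z-z^2/6}\le1+z+z^2/3,\qquad z\in\mathbb R. \tag{3.1}
$$
It holds because the logarithm of the right side minus that of the left vanishes at zero and has derivative $z^3/\{9(1+z+z^2/3)\}$.

Hence, for $f\in\mathcal F$, the score $f-f^2/6-\mathbb E_P[f+f^2/3]$ has exponential moment at most one under $P$. Its mean under $Q$ is
$$
J(f)=\mathbb E_Q[f-f^2/6]-\mathbb E_P[f+f^2/3]=\langle f,\mu\rangle-\tfrac12\langle f,\Sigma_Mf\rangle, \tag{3.2}
$$
where $\mu=\mu_Q-\mu_P$ and $M=(2P+Q)/3$. The density $d(Q-P)/dM$ has mean zero and lies in $[-3/2,3]$, so its second moment is at most $9/2$. By Cauchy–Schwarz,
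$$
\langle f,\mu\rangle^2\le\tfrac92\langle f,\Sigma_Mf\rangle,\qquad J(f)\le\tfrac94 . \tag{3.3}
$$

For landmarks $S=(u_1,\ldots,u_r)$, let $\mathcal F_S$ be the span of the $\phi(u_i)$. Let $P_S$ and $Q_S$ be the laws of $(k(x,u_1),\ldots,k(x,u_r))$ for $x\sim P$ and $x\sim Q$.

**Theorem 3.1** (Information per evaluation). *If $\Delta>0$, there are landmarks $S=(u_1,\ldots,u_r)$ with $1\le r\le9/(2\Delta^2)$, and a function $f\in\mathcal F_S$, such that*
$$
\mathrm{KL}(Q_S\|P_S)\ \ge\ J(f)\ \ge\ r\,\frac{\Delta^2}{2}.
$$
*The constant $1/2$ cannot be increased.*

Pinsker's inequality gives $\mathrm{KL}(Q\|P)\ge\Delta^2/2$ for a fully observed sample. Theorem 3.1 gives the same amount for each kernel evaluation.

The proof is in Appendix A. Determinantal sampling at scale $t$ yields landmarks whose expected number and expected information are both governed by the operator $\Sigma_M^2(\Sigma_M^2+t^2I)^{-1}$. Its integral over $t$ is $\frac\pi2\Sigma_M$. After integration, the information becomes the squared MMD and the number of landmarks becomes a trace, which is at most one.

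### 3.2. Online Change-Point Detection

Fix a smallest change of interest $\epsilon\in(0,1]$ and a small tolerance $\delta>0$. With a large absolute constant $C_0$, put
$$
\rho=\delta^2\epsilon^2,\qquad n=\Big\lceil \frac{C_0\log(1/\rho)}{\delta^2\rho}\Big\rceil,\qquad L=\lceil21n^2/\delta\rceil .
$$
Call a distribution $\nu'$ *close* to $\nu$ if
$$
|\mathbb E_{\nu'}f^2-\mathbb E_\nu f^2|\le\delta\,(\mathbb E_\nu f^2+\rho\|f\|^2)\qquad\text{for all }f\in\mathcal F. \tag{3.4}
$$

**Reference blocks.** Let $\bar P$ be the empirical distribution of the pool. Before monitoring, select the following blocks from the pool, with repetitions allowed:

- for each $B\le n^2$, a block $X^{(B)}$ of size $B$ with $\|\mu_{X^{(B)}}-\mu_{\bar P}\|\le B^{-1/2}$;
- a block $X^*$ of size $n$ that is close to $\bar P$.

The first kind exists because a random block has mean squared error at most $1/B$. The second exists by Lemma B.1. Both conditions can be checked from the Gram matrix of the pool.

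Time is divided into epochs of length $L$. Each epoch has three phases.

1. **Learning.** Collect $2n$ observations, draw $2n$ points independently from $\bar P$, and evaluate the Gram matrix of these $4n$ points. The first $n$ points of each kind form a dictionary. The others form empirical distributions $\hat Q$ and $\hat P$. Over nonempty subsets $S$ of the dictionary and $f\in\mathcal F_S$, maximize $\hat J(f)/|S|$, where
$$
\hat J(f)=\mathbb E_{\hat Q}[f-f^2/6]-\mathbb E_{\hat P}[f+f^2/3]-\tfrac\rho2\|f\|^2 .
$$
For the maximizer write $r=|S|$ and $\hat J=\hat J(f)$. If $\hat J<r\epsilon^2/4$, set $Y=0$ and wait for the next epoch.

2. **Calibration.** With $B=\lceil1/(\rho\delta^2\hat J)\rceil$, compute
$$
a=\mathbb E_{X^{(B)}}f+\frac{1+2\delta}{3}\,\mathbb E_{X^*}f^2+4\delta\hat J .
$$

3. **Scoring.** After step $21n^2$ of the epoch, keep every $r$-th observation and spend $r$ steps evaluating $f$ at it. Let $Y$ be the sum of $f-f^2/6-a$ over these $N_s=\lfloor(L-21n^2)/r\rfloor$ observations.

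Learning takes at most $2n+16n^2$ steps. Calibration takes $r(B+n)\le3n^2$ steps, since $r\le2n$ and $rB\le4/(\rho\delta^2\epsilon^2)+2n\le n^2$. So one evaluation per step is enough.

Let $Y_j$ be the score of epoch $j$. Starting from $W_0=0$, update
$$
W_j=\max(W_{j-1},0)+\log\frac{1+e^{Y_j}}2,
$$
and raise an alarm when $W_j\ge\log\gamma$. To keep the delay finite on an unrepresentative pool, also stop at each step independently with probability $1/(3\gamma)$.

## 4. THEORETICAL GUARANTEES

### 4.1. False Alarms and Detection Delay

**Theorem 4.1** (EDD with one evaluation per observation). *Let $0<\epsilon\le1$, $0<\delta\le c$, $\gamma\ge2$ and $R\ge C\delta^{-6}\epsilon^{-4}\log\gamma$. The procedure of Section 3.2 satisfies (2.1). For every $k,P,Q$ with $\Delta\ge\epsilon$,*
$$
\mathrm{EDD}\ \le\ (1+C\delta)\,\frac{2\log\gamma}{\Delta^2}+\frac{C\log^2\{1/(\delta\epsilon)\}}{\delta^9\epsilon^4}. \tag{4.1}
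$$
*Outside a set of pools of probability at most $1/(3\gamma)$, the same bound holds for the conditional mean of $(T-\tau)^+$, for every $\tau$, given the pool and the history up to time $\tau$.*

The proof is in Appendix B. The size of the change need not be known. Take $\epsilon=\delta=(\log\gamma)^{-1/14}$ and $R\ge(\log\gamma)^2$. Then (4.1) gives $\mathrm{EDD}\le(2+o(1))\Delta^{-2}\log\gamma$ as $\gamma\to\infty$, for every fixed pair with $\Delta>0$.

### 4.2. Optimality and Its Range

**Theorem 4.2** (Minimax delay). *Let $R\ge\epsilon^{-5}\log\gamma$. If $\epsilon\to0$ and $\epsilon^2\log\gamma/\log^2(1/\epsilon)\to\infty$, then*
$$
D_1(\epsilon,\gamma)\ \sim\ D_\infty(\epsilon,\gamma)\ \sim\ \frac{2\log\gamma}{\epsilon^2}.
$$

The lower bound here holds even if $P$ and $Q$ are known and the data are fully observed. The next result shows that the condition on $\gamma$ cannot be removed.

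**Theorem 4.3** (Shorter run lengths). *Let $\epsilon\le c$, $6\log(1/\epsilon)\le\log\gamma\le\epsilon^{-2}$ and $\log R\le\log^3(1/\epsilon)$. Then*
$$
D_1(\epsilon,\gamma)\ \ge\ \frac{c}{(\epsilon^2\log\gamma)^{1/3}\log^2(1/\epsilon)}\cdot\frac{\log\gamma}{\epsilon^2}.
$$

The proof, in Appendix C, uses the Gaussian radial basis function (RBF) kernel in high dimension.

With unlimited evaluations and $R\ge\epsilon^{-5}\log\gamma$, comparing successive blocks with the pool in empirical MMD gives $D_\infty=O(\epsilon^{-2}\log\gamma)$, by (B.1) below. Thus, under the conditions of Theorem 4.3, $D_1/D_\infty\to\infty$ when $\epsilon^2\log\gamma\cdot\log^6(1/\epsilon)\to0$. The transition occurs at $\log\gamma=\epsilon^{-2}$, up to powers of $\log(1/\epsilon)$.

## 5. DISCUSSIONS

Three limitations remain. (1) We count kernel evaluations and not arithmetic. The learning phase is stated as an exhaustive search, and we have not optimized the powers of $\delta$. The procedure establishes what is achievable and has not been tested numerically. (2) The optimality is minimax over kernels and distributions. For a particular pair, $\mathrm{KL}(Q\|P)$ may far exceed $\Delta^2/2$. If the kernel is fixed to be the Gaussian RBF, Section B.5 applied to two distant points gives the lower bound $(1-o(1))\epsilon^{-2}\log\gamma$, so our delay is within a factor of two of minimax. (3) We do not know whether fewer than one evaluation per observation, on average, can preserve the constant 2.

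## REFERENCES

- Belhadji, A., Bardenet, R. and Chainais, P. (2020). Kernel interpolation with continuous volume sampling. *ICML*.
- Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26.
- Cesa-Bianchi, N., Mansour, Y. and Shamir, O. (2015). On the complexity of learning with kernels. *COLT*.
- Chatalic, A., Letizia, M., Schreuder, N. and Rosasco, L. (2025). A scalable Nyström-based kernel two-sample test with permutations. arXiv:2502.13570.
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
- Chiba, N. and Nishizeki, T. (1985). Arboricity and subgraph listing algorithms. *SIAM J. Comput.* 14.
- Choi, I., Pandey, S. and Sarkar, P. (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.
- Chwialkowski, K., Ramdas, A., Sejdinovic, D. and Gretton, A. (2015). Fast two-sample testing with analytic representations of probability measures. arXiv:1506.04725.
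- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.
- Dereziński, M., Khanna, R. and Mahoney, M. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*.
- Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2023). Compress then test: powerful kernel testing in near-linear time. arXiv:2301.05974.
- Flynn, T. and Yoo, S. (2019). Change detection with the kernel cumulative sum algorithm. arXiv:1903.01661.
- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *JMLR* 13.
- Jitkrittum, W., Szabó, Z., Chwialkowski, K. and Gretton, A. (2016). Interpretable distribution features with maximum testing power. *NeurIPS*.
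- Kalinke, F. and Gavioli-Akilagun, S. (2025). Optimal online change detection via random Fourier features. arXiv:2505.17789.
- Kübler, J., Jitkrittum, W., Schölkopf, B. and Muandet, K. (2022). A witness two-sample test. *AISTATS*.
- Li, S., Xie, Y., Dai, H. and Song, L. (2019). Scan $B$-statistic for kernel change-point detection. *Sequential Analysis* 38. arXiv:1507.01279.
- Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
- Mutný, M., Dereziński, M. and Krause, A. (2020). Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*.
- Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two-dimensional lattice systems. *Comm. Math. Phys.* 79.
- Shin, J., Ramdas, A. and Rinaldo, A. (2024). E-detectors: a nonparametric framework for sequential change detection. *New England J. Statist. Data Sci.* 2.
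- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Wei, S. and Xie, Y. (2022). Online kernel CUSUM for change-point detection. arXiv:2211.15070.

## A. PROOF OF THEOREM 3.1

### A.1. Step One: Determinantal Landmarks

Let $\nu$ be a distribution, let $\psi:\mathcal X\to\mathcal F$ be bounded, and put $A=\mathbb E_\nu[\psi\otimes\psi]$. For $S=(u_1,\ldots,u_r)$, let $G_S$ be the Gram matrix of the $\psi(u_i)$ and let $\Pi_S$ be the projection onto their span. Fredholm's expansion reads
$$
\sum_{r\ge0}\frac1{r!}\int\det G_S\,d\nu^r(S)=\det(I+A). \tag{A.1}
$$
Dividing by the right side defines a law for a random tuple $S$ of random length $r$.

**Lemma A.1.** *Under this law, $\mathbb E\,\Pi_S=A(I+A)^{-1}$ and $\mathbb E\,r=\operatorname{tr}\{A(I+A)^{-1}\}$.*

*Proof.* Fix a unit vector $v$ and apply (A.1) to $(I-v\otimes v)\psi$. By the rank-one determinant formula, $\det G_S$ is multiplied by $1-\|\Pi_Sv\|^2$. By Cramer's rule, $\det(I+A)$ is multiplied by $\langle v,(I+A)^{-1}v\rangle$. This gives the first claim. The vectors $\psi(u_i)$ are almost surely linearly independent, so the second follows by taking traces. ∎

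### A.2. Step Two: Integration over the Scale

Write $\Sigma=\Sigma_M$. By (3.3) and the Riesz theorem, $\mu=\Sigma^{1/2}\xi$ for some $\xi\in\mathcal F$. For $t>0$, apply Lemma A.1 with $\nu=M$ and $\psi=\Sigma^{1/2}\phi/t$, so that $A=\Sigma^2/t^2$. Completing the square in (3.2) gives
$$
\max_{f\in\mathcal F_S}J(f)=\tfrac12\|\Pi_S\xi\|^2 .
$$
Since $\int_0^\infty\sigma^2/(\sigma^2+t^2)\,dt=\pi\sigma/2$ for $\sigma\ge0$,
$$
\int_0^\infty\mathbb E_t\|\Pi_S\xi\|^2\,dt=\frac\pi2\langle\xi,\Sigma\xi\rangle=\frac\pi2\Delta^2,\qquad
\int_0^\infty\mathbb E_t\,r\,dt=\frac\pi2\operatorname{tr}\Sigma\le\frac\pi2 .
$$
Thus $\|\Pi_S\xi\|^2-r\Delta^2$ has a nonnegative integral. It vanishes on the empty tuple, and nonempty tuples have positive probability. Hence it is nonnegative for some nonempty $S$, which gives $J(f)\ge r\Delta^2/2$. The bound on $r$ follows from (3.3).

The function $g=f-f^2/6$ depends on $x$ only through the $r$ kernel values. By the variational formula for relative entropy and (3.1),
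$$
\mathrm{KL}(Q_S\|P_S)\ge\mathbb E_Qg-\log\mathbb E_Pe^g\ge J(f).
$$

For sharpness, take $k(x,y)=xy$ on $\{-1,1\}$, with $P$ uniform and $Q$ of mean $\Delta$. Then
$$
\mathrm{KL}(Q_S\|P_S)\le\mathrm{KL}(Q\|P)=\sum_{j\ge1}\frac{\Delta^{2j}}{2j(2j-1)}\le\frac{\Delta^2}2(1+\Delta^2). \tag{A.2}
$$
Letting $\Delta\to0$ completes the proof. ∎

## B. PROOFS OF THEOREMS 4.1 AND 4.2

### B.1. Step One: Sampling Bounds

**Lemma B.1.** *For any $\nu$, the empirical distribution of $n$ independent draws from $\nu$ is close to $\nu$ with probability at least $1-\rho$.*

*Proof.* We use Theorem 7.7.1 of Tropp (2015), which extends to operators by finite-dimensional approximation, as in Minsker (2017). Suppose $Z_i$ are independent, centered and self-adjoint, with $\|Z_i\|\le U$ and $\sum\mathbb EZ_i^2\preceq V$. Then for $t\ge\|V\|^{1/2}+U/3$,
$$
\mathbb P\Big\{\Big\|\sum Z_i\Big\|>t\Big\}\le C\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Ut/3}\Big).
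$$
Put $H=(\Sigma_\nu+\rho I)^{-1/2}$ and $Z_i=H\{\phi(x_i)\otimes\phi(x_i)-\Sigma_\nu\}H$. We may take $U=1/\rho$ and $V=(n/\rho)(H\Sigma_\nu H+v\otimes v)$ for any unit vector $v$. Then $n/\rho\le\|V\|\le2n/\rho$ and $\operatorname{tr}V/\|V\|\le2/\rho$. For $t=n\delta$ the bound is $C\rho^{-1}e^{-n\delta^2\rho/5}$, which is at most $\rho$ when $C_0$ is large. ∎

By McDiarmid's inequality, the mean of $R$ independent copies of a Hilbert space vector of norm at most one lies within
$$
\{1+\sqrt{2\log(1/\alpha)}\}/\sqrt R \tag{B.1}
$$
of its expectation with probability at least $1-\alpha$. Apply this to $\phi$ and to $\phi\otimes\phi$. With probability at least $1-1/(3\gamma)$, both $\|\mu_{\bar P}-\mu_P\|$ and $\|\Sigma_{\bar P}-\Sigma_P\|$ are at most $\delta\rho/3$. Call such a pool *good*, and condition on a good pool.

### B.2. Step Two: False Alarms

Put $\hat\mu=\mu_{\hat Q}-\mu_{\hat P}$ and $\hat M=(2\hat P+\hat Q)/3$. The selected $f$ maximizes a concave quadratic on a subspace, so
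$$
\langle f,\hat\mu\rangle=\mathbb E_{\hat M}f^2+\rho\|f\|^2=2\hat J\le9/2 . \tag{B.2}
$$
The last inequality is (3.3) for $\hat P$ and $\hat Q$.

If the epoch is not skipped, then $\hat J\ge\epsilon^2/4\ge\rho$. Hence both $\|f\|^2$ and $\|f\|$ are at most $2\hat J/\rho$. The choice of the reference blocks and the goodness of the pool give
$$
|\mathbb E_{X^{(B)}}f-\mathbb E_{\bar P}f|\le\sqrt{2\hat J/(\rho B)}\le\sqrt2\,\delta\hat J,\qquad
\mathbb E_{\bar P}f^2\le(1+2\delta)\mathbb E_{X^*}f^2+3\delta\hat J,
$$
$$
|(\mathbb E_P-\mathbb E_{\bar P})[f+f^2/3]|\le\delta\hat J .
$$
Therefore $a\ge\mathbb E_P[f+f^2/3]$, whatever happened during learning.

The scored observations are independent of $f$ and $a$. By (3.1), $\mathbb E_\infty e^{Y_j}\le1$, so the independent factors $(1+e^{Y_j})/2$ have mean at most one. By Ville's inequality, their running product from a given epoch ever reaches $\gamma$ with probability at most $1/\gamma$. Sum over starting epochs, and add the contributions of the random stop and of bad pools. For $t\ge1$ this gives
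$$
\mathbb P_\infty\{T\le t\}\le\frac{t}{L\gamma}+\frac t{3\gamma}+\frac1{3\gamma}\le\frac t\gamma .
$$

### B.3. Step Three: Learning the Landmarks

Consider an epoch that lies entirely after the change. From here on, define $\mu$, $M$ and $J$ with $\bar P$ in place of $P$. Then $\|\mu\|\ge(1-\delta)\Delta$. Put $\|f\|_*^2=\mathbb E_Mf^2+\rho\|f\|^2$.

Let $\nu$ be the mixture of the reference half and the stream half of the dictionary, with weights $2/3$ and $1/3$. By Lemma B.1, both $\nu$ and $\hat M$ are close to $M$ with probability at least $1-4\rho$.

**Lemma B.2.** *If $\nu$ is close to $M$, there are a nonempty subset $S$ of the dictionary and a nonzero $f\in\mathcal F_S$ with $\langle f,\mu\rangle\ge(1-C\delta)\Delta\sqrt{|S|}\,\|f\|_*$.*

*Proof.* Put $\Gamma=\Sigma_\nu+\rho I$ and $\xi=\Gamma^{-1/2}\mu$. By (3.3) and (3.4), $\|\xi\|^2\le5$. Apply Lemma A.1 to $\nu$ and $\psi=\Gamma^{1/2}\phi/t$, and integrate over $t\ge t_0=\delta\epsilon^2$. The integral of $\mathbb E_t\Pi_S$ is $w(\Sigma_\nu)$, where
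$$
w(\sigma)=\int_{t_0}^\infty\frac{\sigma(\sigma+\rho)}{\sigma(\sigma+\rho)+t^2}\,dt .
$$
The integrand lies between $\sigma^2/(\sigma^2+t^2)$ and that quantity plus $\sigma\rho/t^2$. Hence
$$
\tfrac\pi2\sigma-t_0\le w(\sigma)\le(\tfrac\pi2+\delta)\sigma .
$$
The integral of $\mathbb E_t|S|$ is therefore at most $\frac\pi2+\delta$. The integral of $\mathbb E_t\|\Pi_S\xi\|^2$ is at least
$$
\tfrac\pi2(\|\mu\|^2-5\rho)-5t_0\ge\tfrac\pi2(1-C\delta)\Delta^2 .
$$
As in Section A.2, some nonempty $S$ has $\|\Pi_S\xi\|^2\ge(1-C\delta)|S|\Delta^2$. Finally, $\|\Pi_S\xi\|^2$ is the maximum of $\langle f,\mu\rangle^2/\langle f,\Gamma f\rangle$ on $\mathcal F_S$, and $\langle f,\Gamma f\rangle\ge(1-\delta)\|f\|_*^2$. ∎

**Lemma B.3.** *With probability at least $1-C\delta$, every subset $S$ of the dictionary and every $f\in\mathcal F_S$ satisfy $|\langle f,\hat\mu-\mu\rangle|\le\delta\epsilon\sqrt{|S|}\,\|f\|_*$.*

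*Proof.* Condition on the dictionary. Let $z_1,\ldots,z_n$ be the points of $\hat Q$; the argument for $\hat P$ is the same. Let $\sigma$ be a vector of independent random signs. Let $\Pi'_S$ project $\mathbb R^n$ onto $\{(f(z_i))_i:f\in\mathcal F_S\}$, a space of dimension at most $|S|$. Then
$$
\Big|\frac1n\sum_i\sigma_if(z_i)\Big|\le n^{-1/2}\|\Pi'_S\sigma\|\,(\mathbb E_{\hat Q}f^2)^{1/2}.
$$
With $g$ standard Gaussian,
$$
\mathbb Ee^{\|\Pi'_S\sigma\|^2/4}=\mathbb Ee^{\langle\Pi'_Sg,\sigma\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi'_Sg\|^2/4}\le2^{|S|/2}.
$$
There are at most $(2n)^j$ subsets of size $j$. A union bound gives $\mathbb E_\sigma\max_S\|\Pi'_S\sigma\|^2/|S|\le C\log n$.

The supremum of $\mathbb E_{\hat Q}f^2/\|f\|_*^2$ is at most 4 when $\hat Q$ is close to $Q$, and is always at most $1/\rho$. Its expectation is thus at most 5. By symmetrization,
$$
\mathbb E\sup_{S,f}\frac{|\mathbb E_{\hat Q}f-\mathbb E_Qf|}{\sqrt{|S|}\,\|f\|_*}\le C\sqrt{\frac{\log n}n}\le C\delta^2\epsilon .
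$$
Markov's inequality finishes the proof. ∎

Assume that $\nu$ and $\hat M$ are close to $M$ and that the event of Lemma B.3 occurs. A suitable multiple of the function in Lemma B.2 is a candidate in the learning phase. So the selected function satisfies
$$
\hat J/r\ge(1-C\delta)\Delta^2/2, \tag{B.3}
$$
and the epoch is not skipped. By (B.2), $\|f\|_*^2\le2\hat J/(1-\delta)$. Since $\epsilon\sqrt r\le2\sqrt{\hat J}$, Lemma B.3 gives $\langle f,\mu\rangle\ge(2-C\delta)\hat J$. Therefore $J(f)\ge(1-C\delta)\hat J$.

### B.4. Step Four: The Delay

On the same event, $\mathbb E_{\bar P}f^2$ and $\mathbb E_Qf^2$ are at most $C\hat J$. It follows that $a\le\mathbb E_{\bar P}[f+f^2/3]+C\delta\hat J$. So each summand of $Y$ has conditional mean at least $(1-C\delta)\hat J$. Its variance is at most
$$
(1+\|f\|/6)^2\,\mathbb E_Qf^2\le C\hat J/\rho .
$$
We have $N_sr\ge(1-2\delta)L$, and hence $N_s\hat J\ge cL\epsilon^2$. By Chebyshev's inequality, $Y$ falls more than $\delta N_s\hat J$ below its mean with probability at most $C/(\rho\delta^2L\epsilon^2)\le C\delta$. Together with (B.3), this gives
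$$
\mathbb P\{Y\ge(1-C\delta)L\Delta^2/2\}\ge1-C\delta .
$$

Let $Z_j$ be the minimum of $\log\{(1+e^{Y_j})/2\}$ and $L\Delta^2/2$. Given the pool, the $Z_j$ of complete post-change epochs are i.i.d. and independent of the earlier history. Since $\log\{(1+e^y)/2\}\ge y^+-\log2$ and $L\Delta^2\ge1/\delta$,
$$
\mathbb EZ_j\ge(1-C\delta)L\Delta^2/2 .
$$
The statistic $W_j$ dominates the partial sums of these $Z_j$. By Wald's identity, the expected number of complete epochs until an alarm is at most $(\log\gamma+L\Delta^2/2)/\mathbb EZ_j$. Allowing for one incomplete epoch, the expected delay is at most
$$
(1+C\delta)\,2\Delta^{-2}\log\gamma+3L .
$$
Because of the random stop, bad pools add at most $3\gamma/(3\gamma)=1$ to the EDD. This proves Theorem 4.1. ∎

### B.5. Step Five: The Minimax Constant

The upper bound in Theorem 4.2 follows from (4.1) by letting $\delta\to0$ slowly enough.

For the lower bound, take the pair in (A.2) with $\Delta=\epsilon$. Let $T$ satisfy (2.1), and suppose $D=\mathbb E_0T\le2\epsilon^{-2}\log\gamma$, since otherwise there is nothing to prove. Put $t=D\log\gamma$. Then $\mathbb P_0\{T\le t\}\ge1-1/\log\gamma$ and $\mathbb P_\infty\{T\le t\}\le t/\gamma$. Wald's identity and the data processing inequality give
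$$
D\cdot\mathrm{KL}(Q\|P)\ge(1-1/\log\gamma)\log(\gamma/t)-\log2=(1-o(1))\log\gamma .
$$
By (A.2), $D\ge(2-o(1))\epsilon^{-2}\log\gamma$. Since $D_\infty\le D_1$,Etheorem 4.2 follows. ∎

## C. PROOF OF THEOREM 4.3

We hide a small shift of the inner products behind Gaussian noise. We then show that the noise can imitate the shift on the few entries that a procedure evaluates.

### C.1. Step One: The Hard Pair

Put $\lambda=\log(1/\epsilon)$ and
$$
m=\lfloor c_1(\epsilon^{-4}\log\gamma)^{2/3}\lambda^{-2}\rfloor,\qquad\Lambda=\lceil1000\lambda^3\rceil,\qquad\eta=3\epsilon^2 .
$$
Here $c_1\le1$ is a small absolute constant, and $\epsilon$ is small given $c_1$. Then $\epsilon^{-2}\le m\le\epsilon^{-4}\lambda^{-2}$. We show that $\mathrm{EDD}>m/4$.

For integer levels $0\le\ell\le\log_2m$, set
$$
d_\ell=2^\ell\lceil\sqrt m\rceil,\qquad s_\ell=\Lambda d_\ell,\qquad w_\ell=2^{-\ell/4}/30,
$$
so that $\sum w_\ell\le1/4$. Give each point $i$ independent standard Gaussian vectors $g_i^\ell\in\mathbb R^{s_\ell}$. Let $\xi_i=(\sqrt{w_\ell/s_\ell}\,g_i^\ell)_\ell$, replaced by zero if $\|\xi_i\|^2>1/2$. The data point is the unit vector
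$$
x_i=\Big(\xi_i,\ \sqrt\eta\,b,\ \sqrt{1-\|\xi_i\|^2-\eta b}\;v_i\Big).
$$
Here $b=0$ under $P$ and $b=1$ under $Q$, and $v_i$ is a uniformly random coordinate vector in a space of dimension at least $\gamma(R+m)^2$.

On the unit sphere,
$$
k(x,x')=e^{-\|x-x'\|^2/2}=e^{-1}\sum_{p\ge0}\langle x,x'\rangle^p/p! .
$$
Every term is positive semidefinite, and the term $p=1$ alone gives $\Delta^2\ge\eta/e\ge\epsilon^2$.

Consider the pool and the first $m$ stream points. Let $\mathcal R$ be the event that, at each level, every matrix whose rows are at most $d_\ell$ of the $g_i^\ell$ has all singular values in $[\frac34\sqrt{s_\ell},\frac54\sqrt{s_\ell}]$. The singular values of a $d\times s$ Gaussian matrix lie within $\sqrt d+t$ of $\sqrt s$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). A union bound gives $\mathbb P(\mathcal R^c)\le e^{-cs_0}$. This is at most $1/\gamma$, since $s_0\ge\sqrt{c_1}\lambda^2\log\gamma$.

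Outside an event of probability at most $2/\gamma$, the event $\mathcal R$ holds and the $v_i$ are distinct. Then no $\xi_i$ is replaced, and for $i\ne j$ the evaluation $k(x_i,x_j)$ is equivalent to
$$
K_{ij}(g)+\eta b\,\chi_{ij},\qquad K_{ij}(g)=\sum_\ell\frac{w_\ell}{s_\ell}\langle g_i^\ell,g_j^\ell\rangle .
$$
Here $b$ refers to the stream, and $\chi_{ij}$ indicates that both points belong to the stream.

We work in the idealized experiment in which these are always the answers and the Gaussian vectors of the pool are revealed. Fix the random seed of the procedure and run it for $m$ steps.

### C.2. Step Two: Change of Measure

For a symmetric array $\sigma$, let $\mathsf V(g,\sigma)$ be everything the procedure sees when the answers are $K_{ij}(g)+\eta\chi_{ij}-\sigma_{ij}$. Thus $\sigma=0$ corresponds to a change, and $\sigma=\eta\chi$ to no change. Let $E(g)$ be the graph of pairs evaluated in $\mathsf V(g,0)$. It has at most $m$ edges.

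**Lemma C.1.** *Fix $\sigma$. For each graph $E$, let $\Phi_E$ be an injective, volume-preserving map on a set $U_E$, which fixes the vectors of the pool and raises $K_{ij}$ by $\sigma_{ij}$ for all $ij\in E$. On $U=\{g:g\in U_{E(g)}\}$, put $\Phi g=\Phi_{E(g)}g$ and $A=(\|\Phi g\|^2-\|g\|^2)/2$. Then for every measurable $F$,*
$$
\mathbb E[e^{-A};\,U,\ \mathsf V(g,0)\in F]\le\mathbb P\{\mathsf V(g,\sigma)\in F\}.
$$

*Proof.* Induction on the evaluations gives $\mathsf V(\Phi g,\sigma)=\mathsf V(g,0)$. So $\Phi g$ determines $E(g)$, and hence $g$. Thus $\Phi$ is injective and volume-preserving on $U$. Now change variables in the Gaussian integral. ∎

If the maps move only the points of a fixed set, then $\sigma$ may depend on the vectors of the other points, since we can condition on them.

### C.3. Step Three: A Volume-Preserving Flow

Fix a graph $E$ and a level $\ell$, and drop the index $\ell$. Let $\mathcal M$ be the set of stream points whose degree lies in $(d_{\ell-1},d_\ell]$, with $d_{-1}=0$.

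For $i\in\mathcal M$, let $G_i$ be the matrix whose rows are the vectors of the neighbors of $i$, and put $\Gamma_i=G_iG_i^\top$. Regress $g_i$ on its neighbors:
$$
g_i=G_i^\top\beta_i+e_i,\qquad G_ie_i=0 .
$$
Set $\beta_{ij}=0$ for $ij\notin E$. For a set $S$ of points, let $e_S$ and $g_S$ be the matrices with rows $e_i$ and $g_i$, $i\in S$. Define
$$
\Theta=\max\Big\{1,\ \|\beta_{\mathcal M\mathcal M}\|,\ \max_{S\subset\mathcal M,\,|S|\le d}\|e_S\|/\sqrt s\Big\}.
$$

Let $h=(h_{ij})$ be an array whose rows vanish outside $\mathcal M$. Let $h_i$ be row $i$ restricted to the neighbors of $i$, and put $\|h\|_E^2=\sum_i\|h_i\|^2$. Consider the flow
$$
\dot g_i=G_i^\top\Gamma_i^{-1}h_i\quad(i\in\mathcal M),
$$
with all other vectors fixed. On each edge it raises $\langle g_i,g_j\rangle$ at rate $h_{ij}+h_{ji}$. It preserves volume, because $\dot g_i$ does not depend on $g_i$.

**Lemma C.2.** *Starting from $g\in\mathcal R$, the flow exists for $|t|\,\|h\|_E\le s/8$. With $\beta$ and $\Theta$ evaluated at time zero,*
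$$
\Big|\tfrac12\|g(t)\|^2-\tfrac12\|g(0)\|^2-t\langle\beta,h\rangle\Big|\le64\,\Theta\,t^2\|h\|_E^2/s .
$$

*Proof.* While the path has length at most $\sqrt s/4$, every $G_i$ has singular values at least $\sqrt s/2$. Hence $\|\dot g\|_F\le2\|h\|_E/\sqrt s$, which gives the range of $t$.

Put $p_i=\dot g_i-\dot G_i^\top\beta_i$ and $q_i=\dot G_ie_i$. Differentiating the regression equations gives
$$
\dot\beta_i=\Gamma_i^{-1}(G_ip_i+q_i),\qquad
\dot e_i=(I-G_i^\top\Gamma_i^{-1}G_i)p_i-G_i^\top\Gamma_i^{-1}q_i .
$$
Only points of $\mathcal M$ move, and each has at most $d$ neighbors. Therefore
$$
\|p\|_F=\|(I-\beta_{\mathcal M\mathcal M})\dot g\|_F\le2\Theta\|\dot g\|_F,\qquad
\|q\|_F^2=\sum_{j\in\mathcal M}\ \sum_{i\in\mathcal M:\,ij\in E}\langle\dot g_j,e_i\rangle^2\le\Theta^2s\|\dot g\|_F^2 .
$$
It follows that $\|\dot\beta\|_F\le8\Theta\|\dot g\|_F/\sqrt s$ and $\|\dot e\|_F\le4\Theta\|\dot g\|_F$. By Gronwall's inequality, $\Theta$ grows by a factor of at most $e^2<8$ along the path.

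The derivative of $\frac12\|g\|^2$ is $\langle\beta,h\rangle$. Its second derivative is thus at most $128\,\Theta(0)\|h\|_E^2/s$ in absolute value. ∎

### C.4. Step Four: Bounding $\Theta$

From now on $E=E(g)$. Fix a set $S$ of stream points and an array $h$ with rows in $S$. The array may depend on vectors of points outside $S$. We claim that for $a>0$, $\theta\ge1$ and $0<y\le\theta s$,
$$
\mathbb P\big\{\mathcal R,\ S\subset\mathcal M,\ \Theta\le\theta,\ \|h\|_E\le a,\ |\langle\beta,h\rangle|\ge16a\sqrt{\theta y/s}\,\big\}\le2e^{-y}. \tag{C.1}
$$
To see this, run the flow for time $t=\pm\sqrt{ys/\theta}/(8a)$. On the displayed event, Lemma C.2 gives $A\le-2y+y$ for one of the two signs. Lemma C.1 and Markov's inequality bound the probability for each sign by $e^{-y}$.

On $\mathcal R$ we have $\|\beta_i\|\le5/3$ and $\|e_i\|\le\frac54\sqrt s$, so $\Theta\le2\sqrt m$. We apply (C.1) for all integers $4\le\theta\le m$, and then use it at $\theta=\max(4,\lceil\Theta\rceil)$.

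**The coefficients.** Let $h$ be the indicator of $S\times S'$, where $j=\max(|S|,|S'|)\le d$. Let $\beta(S,S')=\langle\beta,h\rangle$, and let $n(S,S')=\|h\|_E^2\le2m$. Take $y=6j\log m$. Apply a union bound over the at most $m^{2j}$ pairs of sets, the values of $n(S,S')$, and $\theta$. Outside an event of probability $O(m^{-2})$, all such $S,S'\subset\mathcal M$ satisfy
$$
|\beta(S,S')|\le C\sqrt{\theta\,n(S,S')\,j\log m/s}.
$$

Now take arbitrary $S,S'\subset\mathcal M$, say with $|S|\le|S'|$. Split them into $\lceil|S|/d\rceil$ and $\lceil|S'|/d\rceil$ pieces of size at most $d$. Since $n(S,S')\le\min(d|S|,2d^2)$,
$$
\lceil|S|/d\rceil\,n(S,S')\le4d|S|,\qquad\lceil|S'|/d\rceil\min(d,|S'|)\le2|S'| .
$$
Cauchy–Schwarz over the pairs of pieces gives
$$
|\beta(S,S')|\le C\sqrt{\theta\,|S||S'|\log m/\Lambda}.
$$
We pass to the operator norm by level sets, in the manner of Bilu and Linial (2006). Sort the positive and the negative coordinates of a unit vector and sum by parts. This writes it as $\sum_Sa_S\mathbf 1_S/\sqrt{|S|}$ with $\sum|a_S|\le C\sqrt{\log m}$. Hence
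$$
\|\beta_{\mathcal M\mathcal M}\|\le C\sqrt{\theta\log^3m/\Lambda}\le C\sqrt\theta .
$$

**The residuals.** For $|S|\le d$, let $u$ and $v$ range over $1/4$-nets of the unit spheres of $\mathbb R^S$ and $\mathbb R^s$. Take $h_{ij}=u_i\langle g_j,v\rangle$ for $i\in S$, $j\notin S$, and zero otherwise. On $\mathcal R$, if $S\subset\mathcal M$, then
$$
\|h\|_E\le2\sqrt s,\qquad\langle\beta,h\rangle=u^\top(g_S-e_S-\beta_{SS}g_S)v .
$$
There are at most $m^{d+1}9^{d+s}\le e^{3s}$ choices of $(S,u,v,\theta)$. Take $y=4s$ in (C.1). Outside an event of probability $2e^{-s}$, we get $\|g_S-e_S-\beta_{SS}g_S\|\le C\sqrt{\theta s}$. With the bound on the coefficients, this yields $\|e_S\|\le C\sqrt{\theta s}$.

The two bounds give $\Theta\le C\sqrt\theta$, and so $\Theta\le C$. Summing the failure probabilities over levels, we obtain an event $\mathcal G\subset\mathcal R$ of probability $1-o(1)$ on which $\Theta\le C$ at every level.

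### C.5. Step Five: Conclusion

Assign each edge between stream points to its endpoint of smaller degree, breaking ties by index, as in Chiba and Nishizeki (1985). If $ij$ is assigned to $i\in\mathcal M_\ell$, put $h^\ell_{ij}=s_\ell/w_\ell$. All other entries are zero.

At most $8m4^{-\ell}$ edges are assigned to level $\ell$. This is clear for $\ell=0$. For $\ell\ge1$, both endpoints are among the at most $4\sqrt m\,2^{-\ell}$ points of degree above $d_{\ell-1}$.

Run the flows at all levels for time $\pm\eta$. Lemma C.2 applies because $\eta\sqrt m\le3/\lambda$. On every edge, $K_{ij}$ changes by $\pm\eta\chi_{ij}$, an array that does not depend on $E$. So Lemma C.1 applies as well; let $A^\pm$ be the two exponents. As in Pfister's (1981) argument, the linear terms cancel in their sum. On $\mathcal G$,
$$
A^++A^-\le C\eta^2\sum_\ell m4^{-\ell}\,\frac{s_\ell}{w_\ell^2}\le C\epsilon^4\Lambda m^{3/2}\le\tfrac16\log\gamma,
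$$
provided $c_1$ is small.

Suppose that $\mathrm{EDD}\le m/4$, and let $F$ be the event $\{T\le m\}$. Then $\mathbb P_0(F)\ge3/4-o(1)$ in the idealized experiment. Lemma C.1 gives
$$
\mathbb P_\infty(F)\ge\mathbb E_0[e^{-A^+};\mathcal G\cap F],\qquad 1\ge\mathbb E_0[e^{-A^-};\mathcal G\cap F].
$$
By Cauchy–Schwarz, and Jensen's inequality over the random seed,
$$
\mathbb P_\infty(F)\ge\gamma^{-1/6}\,\mathbb P_0(\mathcal G\cap F)^2\ge\tfrac12\gamma^{-1/6}.
$$
On the other hand, (2.1) gives $\mathbb P_\infty(F)\le(m+2)/\gamma\le\gamma^{-1/3}$, since $\gamma\ge\epsilon^{-6}$. This is a contradiction for small $\epsilon$. Hence $\mathrm{EDD}>m/4$, which proves Theorem 4.3. ∎
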